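# Screening Out $k$ Slow Modes of a Reversible Markov Chain: Order $k^2$ Shadow Functions Suffice and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract—** The shadow function sampling criterion accepts a Markov chain average only when certain auxiliary averages are close to their known mean, zero. We ask how many auxiliary functions are needed to remove the $k$ slowest modes of the chain from the error exponent. For the asymptotic variance, $k$ control variates are enough. For the exponent, the worst-case answer is of order $k^2$. For every stationary reversible chain, $k(k+3)/2$ shadow functions built from the slow eigenfunctions give a non-asymptotic Hoeffding bound for all bounded functions. Up to a term proportional to the tolerance of the test, its exponent is the optimal one of León and Perron, with the first nontrivial eigenvalue replaced by the $(k+1)$th. Conversely, for a lazy Gaussian autoregression with $k$ slow modes, any $o(k^2)$ integrable shadow functions leave the exponent of some half-space essentially unchanged, however small the tolerance. For non-reversible stationary chains we prove an analogous upper bound, with a non-optimal constant, in terms of singular values.

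## I. INTRODUCTION

In Markov chain Monte Carlo, an expectation $\pi(F)$ is estimated by the averages

$$\Gamma_n(F):=\frac1n\sum_{i=0}^{n-1}F(\Phi_i)$$

along a chain $\mathbf\Phi=\{\Phi_i\}$ with kernel $P$ and invariant law $\pi$. Suppose that the chain is reversible, and let $\beta_j$ be the least $\beta\ge0$ for which the spectral subspace of $P$ for $(\beta,1]$ has dimension at most $j$. On a finite space, $\beta_1\ge\beta_2\ge\cdots$ are the positive parts of the eigenvalues that follow the trivial eigenvalue $1$. León and Perron [16] proved for finite stationary chains that

$$\mathsf P_\pi\{\Gamma_n(F)\ge\pi(F)+\epsilon\}\le\exp\Big\{-\frac n2\,\kappa(\beta_1)\frac{\epsilon^2}{\|F\|_{\rm sp}^2}\Big\},\qquad \kappa(\beta):=\frac{1-\beta}{1+\beta},\tag{1}$$

where $\|F\|_{\rm sp}$ is half the oscillation of $F$. The constant is optimal. See [18], [7], [12] for general state spaces. A single slow mode is therefore enough to make the bound weak.

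Kontoyiannis, Lastras-Montaño and Meyn [14] proposed to read off $\Gamma_n(F)$ only when $\Gamma_n(D)$ is small, where the *shadow function* $D$ is known to have mean zero. They showed that this test, or *screen*, gives exponential bounds for geometrically ergodic chains. The independent case is developed in [15]. The screen in [14] guards against long excursions. Its exponent is inversely proportional to the squared norm of the fundamental kernel, so it remains at the mercy of slow modes. This suggests a question:

*Can one screen, used for all bounded $F$, replace $\beta_1$ by $\beta_{k+1}$ in the exponent of (1)? If so, how many shadow functions does it need?*

The natural guess is $k$. Indeed, subtracting from $F$ its projection on the $k$ slowest eigenfunctions leaves asymptotic variance at most $\mathrm{Var}_\pi(F)/\kappa(\beta_{k+1})$. Control variates for reversible chains are studied in [3].

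That guess is wrong. We prove the following.

- The slow eigenfunctions together with their pairwise products, $k(k+3)/2$ functions in all, give the exponent $\kappa(\beta_{k+1})$ for every stationary reversible chain and every $n$. The costs are a prefactor $2$ and a correction linear in the tolerance (Theorem 2.1).
- There are an absolute constant $c>0$ and, for each $k$, a reversible chain for which no choice of $ck^2$ shadow functions achieves even $80\%$ of this exponent for all bounded $F$ (Theorem 3.2 and Corollary 3.3).

The reason is that a short visit to a place where a shadow function is large can cancel a long-lasting bias in its average. Products of eigenfunctions detect such visits, and in high dimension there are too many directions to watch with fewer functions.

Several earlier results go beyond the first eigenvalue. The closest is the bound of Rabinovich, Ramdas, Jordan and Wainwright [19] for a function $F$ that is orthogonal, or nearly so, to the slow eigenfunctions of a finite chain. Its exponent is divided by $\log(2/(\epsilon\sqrt{\pi_{\min}}))$. Koehler, Lee and Vuong [13] use a higher eigenvalue to bound the mixing time from an initial law that is balanced on the slow eigenfunctions. Matsui Smola [17] shows that, under an $L^2$ bound on the initial density and a spectral separation, $k$ slow modes are nearly optimal diagnostics for the time-$t$ law in a kernel norm. The last two works concern marginal laws, not large deviations of a trajectory. Our bound has the sharp constant and involves neither $\pi_{\min}$ nor the size of the eigenfunctions.

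The upper bound starts, as in [14], from Csiszár's device [2] of conditioning on the error event. Its main new ingredient is a Pinsker-type inequality for the Donsker–Varadhan functional [6] under second-moment constraints. In continuous time and without constraints, the corresponding inequality is in [9]. The use of second moments to certify first moments is familiar from robust statistics [4].

The lower bound uses a hidden direction in Gaussian space, following the statistical query bounds of Diakonikolas, Kane and Stewart [5]. Those bounds concern bounded statistics observed with error. Here we must match arbitrary integrable statistics exactly.

Section II contains the upper bounds. Section III gives an example, the resulting sampling rule, and the lower bound.

## II. GENERAL BOUNDS FOR SCREENED AVERAGES

Throughout, $\mathbf\Phi$ takes values in a Polish space, and $\mathsf P_\pi$ is its stationary law. We write $\|\cdot\|_p$ for the norm of $L^p(\pi)$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi)$. A shadow function is any $D\in L^1(\pi)$ with $\pi(D)=0$.

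Let $\mathcal V\subset L^2(\pi)$ be a subspace with orthonormal basis $\phi_0=1,\phi_1,\dots,\phi_k$, and let $\Pi$ be the orthogonal projection onto it. The symmetric matrix

$$\mathcal D(x):=\big[\phi_i(x)\phi_j(x)-\delta_{ij}\big]_{0\le i,j\le k}$$

consists of at most $k(k+3)/2$ distinct nonzero shadow functions. For a probability measure $\mu\ll\pi$, the condition $\|\mu(\mathcal D)\|_{\rm op}\le u$ says that

$$|(\mu-\pi)(gg')|\le u\|g\|\|g'\|,\qquad g,g'\in\mathcal V.\tag{2}$$

For a bounded nonconstant $F$, and $\epsilon>0$, $u\ge0$, the event of interest is

$$\mathcal E_n:=\big\{\Gamma_n(F)\ge\pi(F)+\epsilon,\ \ \|\Gamma_n(\mathcal D)\|_{\rm op}\le u\big\}.$$

### A. Reversible Chains

We assume a Poincaré inequality relative to $\mathcal V$. Namely, for some $\beta\in[0,1)$,

$$\langle v,(I-P)v\rangle\ge(1-\beta)\|v-\Pi v\|^2,\qquad v\in L^2(\pi).\tag{3}$$

**Theorem 2.1:** *If $P$ is reversible and satisfies (3), then for all $n\ge1$,*

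$$\mathsf P_\pi(\mathcal E_n)\le2\exp\Big\{-\frac n2\,\kappa(\beta)\Big[\frac{\epsilon}{\|F\|_{\rm sp}}-5u\Big]_+^2\Big\}.$$

**Remarks.**

1) If $\beta_{k+1}<1$, let $\mathcal V$ be the spectral subspace for $(\beta_{k+1},1]$. It has dimension at most $k+1$, and (3) holds with $\beta=\beta_{k+1}$. For $k=0$ and $u=0$ we recover (1) up to the factor $2$.

2) The space $\mathcal V$ need not consist of eigenfunctions. Also, the products $\phi_i\phi_j$ may span a small space. If $\mathcal V$ is spanned by the indicators of a partition, the screen needs only $k$ functions.

3) The constant $\kappa(\beta)$ cannot be improved by any finite number of shadow functions; see Section III-C.

The proof rests on a deterministic inequality, which does not require reversibility.

**Proposition 2.2:** *Let $R$ be a Markov kernel that preserves $\pi$ and satisfies (3) in place of $P$. Let $\mu=f\pi$ be a probability measure with bounded density that satisfies (2), and suppose that $\|f-1\|_1>5u$. Put*

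$$v:=\Big(f\,\frac{f+\beta}{1+\beta f}\Big)^{1/2}.$$

*Then*

$$\liminf_{\eta\downarrow0}\ \mu\Big(\log\frac{v+\eta}{R(v+\eta)}\Big)\ge\frac{\kappa(\beta)}2\big(\|f-1\|_1-5u\big)^2.$$

PROOF. Write $\kappa=\kappa(\beta)$, and define for $t\ge0$

$$q(t)=\frac{t+\beta}{1+\beta},\qquad \bar q(t)=\frac{1+\beta t}{1+\beta},\qquad \varphi(t)=t\log\frac{q(t)}{\bar q(t)}.$$

Inside integrals, $q$ and $\bar q$ are evaluated at $f$. Thus $v^2=fq/\bar q$. There are four steps.

*Step 1: Reduction to a quadratic form.* For $w=v+\eta$, Jensen's inequality gives

$$\mu\Big(\log\frac w{Rw}\Big)=\mu\Big(\log\frac{w^2}f\Big)-\mu\Big(\log\frac{wRw}f\Big)\ge\pi(\varphi(f))-\log\langle w,Rw\rangle .$$

Since $\log t\le t-1$, the lower limit in the statement is at least

$$\pi(\varphi(f))+1-\langle v,Rv\rangle.\tag{4}$$

*Step 2: Use of the products.* Let $g=\Pi v$. Pointwise we have $2vg\le f/\bar q+qg^2$ and $q-1=(f-1)/(1+\beta)$. Hence

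$$\|g\|^2=2\pi(vg)-\pi(g^2)\le\pi(f/\bar q)+\frac{(\mu-\pi)(g^2)}{1+\beta}.\tag{5}$$

The identity $\beta q+1-\beta=\bar q$ gives $\beta v^2+(1-\beta)f/\bar q=f$. So (3) and (5) yield

$$\langle v,Rv\rangle\le\beta\|v\|^2+(1-\beta)\|g\|^2\le1+\kappa\,(\mu-\pi)(g^2).\tag{6}$$

*Step 3: A Pinsker inequality.* We compare $\varphi$ with a quadratic divided by an affine function, a standard route to such inequalities [8]. Set $\tau=1/(1+\beta)$ and

$$q_*=\tau q+(1-\tau)\bar q,\qquad \ell=\frac{2-\tau}3\,q+\frac{1+\tau}3\,\bar q.$$

Then $\ell(t)=1+a(t-1)$, where $a=\frac13\big(2-\frac{1+\beta^2}{(1+\beta)^2}\big)\in[\frac13,\frac12]$. Differentiation gives $\varphi(1)=0$, $\varphi'(1)=\kappa$, and

$$\varphi''(t)=(1-\beta^2)\frac{(1+\beta^2)t+2\beta}{(t+\beta)^2(1+\beta t)^2}=\frac{\kappa\, q_*}{q^2\bar q^2}.$$

The weighted arithmetic–geometric mean inequality gives $q_*\ell^3\ge q^2\bar q^2$. Therefore $\varphi''\ge\kappa\ell^{-3}$. Since $\ell^{-3}$ is the second derivative of $(t-1)^2/(2\ell(t))$, we obtain

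$$\pi(\varphi(f))\ge\frac\kappa2\chi^2,\qquad\text{where }\ \chi^2:=\pi\Big(\frac{(f-1)^2}{\ell(f)}\Big).\tag{7}$$

As $\pi(\ell(f))=1$, Cauchy–Schwarz shows that $\chi\ge\|f-1\|_1$.

*Step 4: The tolerance.* By assumption, $u<2/5$ and $u<\chi/5$. Concavity of $t/\bar q(t)$ gives $\pi(f/\bar q)\le1$. Hence (5) and (2) imply $\|g\|^2\le1/(1-u)$, and so $\|g+1\|\le2.3$.

Next, $q\bar q-f=\beta(f-1)^2/(1+\beta)^2\ge0$, so

$$(v-q)^2=\frac q{\bar q}\big(\sqrt{q\bar q}-\sqrt f\big)^2\le q\,\frac{\beta(f-1)^2}{(1+\beta)(1+\beta f)}\le q\,\frac{(f-1)^2}{2\ell(f)}.$$

The last inequality uses $0\le a\le\frac12$. Let $g_0=g-1=\Pi(v-1)$. By Cauchy–Schwarz and (2),

$$\|g_0\|^2=\pi((v-q)g_0)+\frac{(\mu-\pi)(g_0)}{1+\beta}\le\Big(\chi\sqrt{\frac{1+u}2}+u\Big)\|g_0\|.$$

Thus $\|g-1\|\le1.04\chi$. A further use of (2) gives

$$(\mu-\pi)(g^2)=(\mu-\pi)\big((g-1)(g+1)\big)\le\tfrac52u\chi.$$

With (6) and (7), this shows that (4) is at least $\frac\kappa2\chi(\chi-5u)$, which implies the claim. $\square$

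The next lemma converts the proposition into a bound for finite $n$ without boundary terms. Here $1\otimes\pi$ is the kernel that draws the next state from $\pi$.

**Lemma 2.3:** *Let $P$ be reversible, $z=\sqrt{(n-1)/(n+1)}$, and $R=zP+(1-z)\,1\otimes\pi$. If $w>0$ is bounded and bounded away from zero, then $W=\log(w/Rw)$ satisfies $\mathsf E_\pi e^{n\Gamma_n(W)}\le2$.*

PROOF. Let $Z_j=\mathsf E_\pi\exp\sum_{i=0}^jW(\Phi_i)=\pi((e^WP)^je^W)$. Iterate the identity

$$w=ze^WPw+(1-z)\pi(w)e^W,$$

discard the nonnegative remainder, and integrate. This gives $(1-z)\sum_jz^jZ_j\le1$. Keeping only the even terms,

$$\sum_{i\ge0}(1-z^2)z^{2i}Z_{2i}\le1+z\le2.$$

The operator $e^{W/2}Pe^{W/2}$ is self-adjoint, so $Z_j=\int t^j\sigma(dt)$ for a positive measure $\sigma$. Under the weights $(1-z^2)z^{2i}$, the mean of $2i$ is $n-1$. Jensen's inequality therefore gives $|t|^{n-1}\le\sum_i(1-z^2)z^{2i}t^{2i}$. Integrating against $\sigma$ shows that $Z_{n-1}\le2$. $\square$

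PROOF OF THEOREM 2.1. We may assume that $p=\mathsf P_\pi(\mathcal E_n)>0$ and $\epsilon/\|F\|_{\rm sp}>5u$. Define a probability measure $\mu$ by

$$\mu(G):=\mathsf E_\pi[\Gamma_n(G)\mid\mathcal E_n].\tag{8}$$

By stationarity, $\mu=f\pi$ with $f\le1/p$. The constraints defining $\mathcal E_n$ are convex in $\Gamma_n$. Hence $\mu$ satisfies (2), and $\|f-1\|_1\ge\epsilon/\|F\|_{\rm sp}$.

Since $1\in\mathcal V$, the kernel $1\otimes\pi$ satisfies (3), and so does the kernel $R$ of Lemma 2.3. For $W$ as in that lemma, Jensen's inequality gives $pe^{n\mu(W)}\le2$. Take $w=v+\eta$, let $\eta\downarrow0$, and apply Proposition 2.2. $\square$

### B. Non-Reversible Chains

Without reversibility we replace (3) by

$$\|(I-P)v\|\ge s\|v-\Pi v\|,\qquad v\in L^2(\pi).\tag{9}$$

On a finite space, $\mathcal V$ may be spanned by right singular vectors for the $k+1$ smallest singular values of $I-P$, with $s$ the next singular value. For $k=0$, $s$ is Chatterjee's spectral gap [1], for which Huang and Li [10] proved a Bernstein-type bound.

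**Theorem 2.4:** *If $P$ preserves $\pi$ and satisfies (9) with $s>0$, then for all $n\ge1$,*

$$\mathsf P_\pi(\mathcal E_n)\le2\exp\Big\{-\frac{ns}{56}\Big[\frac{\epsilon}{\|F\|_{\rm sp}}-5u\Big]_+^2\Big\}.$$

PROOF. Consider the resolvent $R=\sum_{j\ge0}\rho_jP^j$, where $\rho_j=s(1+s)^{-j-1}$. Note that $\sum_j j\rho_j=1/s$. For $v\in L^2(\pi)$ and $h=Rv$ we have $(I-P)h=s(v-h)$. Consequently,

$$\langle v,(I-R)v\rangle\ge\|v-h\|^2,\qquad \|v-\Pi v\|\le\|v-h\|+\|h-\Pi h\|\le2\|v-h\|.$$

So $R$ satisfies (3) with $\beta=3/4$, and $\kappa(3/4)=1/7$.

Assume that $p=\mathsf P_\pi(\mathcal E_n)>0$ and $\Delta:=\epsilon/\|F\|_{\rm sp}-5u>0$. Define $\mu$ by (8), and apply Proposition 2.2 to $(\mu+\pi)/2$ with tolerance $u/2$. The density of this measure lies in $[1/2,1/p]$, so the resulting $v$ is bounded away from zero. Moreover, $\log v$ is a $1$-Lipschitz function of the log-density, so its oscillation is at most $\log(2/p)$.

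The proposition gives $\frac12(\mu+\pi)(\log(v/Rv))\ge\Delta^2/56$. Concavity of the logarithm gives $\pi(\log(v/Rv))\le0$, and then

$$\frac{\Delta^2}{28}\le\mu\Big(\log\frac v{Rv}\Big)\le\sum_{j\ge1}\rho_j\,\mu\Big(\log\frac v{P^jv}\Big).$$

For each $j\ge1$, write

$$\sum_{i<n}\log\frac{v(\Phi_i)}{P^jv(\Phi_i)}=\sum_{i<n}\log\frac{v(\Phi_{i+j})}{P^jv(\Phi_i)}+\sum_{i<j}\log\frac{v(\Phi_i)}{v(\Phi_{n+i})}.$$

The last sum is at most $j\log(2/p)$. Split the first sum on the right according to $i$ modulo $j$. Each part is the logarithm of a random variable of mean one, so its conditional mean given $\mathcal E_n$ is at most $\log(1/p)$. Therefore $n\mu(\log(v/P^jv))\le2j\log(2/p)$. Summing over $j$ gives $\Delta^2/28\le2\log(2/p)/(ns)$. $\square$

## III. SAMPLING RULES AND THE SIZE OF THE SCREEN

To compare screens we use the most favorable exponent that each can offer. For a list $D=(D_1,\dots,D_m)$ of shadow functions, put

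$$K(F,\epsilon\mid D):=\sup_{u>0}\ \limsup_{n\to\infty}-\frac1n\log\mathsf P_\pi\Big\{\Gamma_n(F)\ge\pi(F)+\epsilon,\ \max_j|\Gamma_n(D_j)|\le u\Big\}.$$

When $D$ lists the entries of $\mathcal D$, Theorem 2.1 gives

$$K(F,\epsilon\mid D)\ge\tfrac12\kappa(\beta)\epsilon^2,\qquad |F|\le1.\tag{10}$$

For a bivariate law $\gamma$ with first marginal $\gamma^1$, let $\mathcal H(\gamma):=H(\gamma\|\gamma^1\odot P)$. Here $H$ is relative entropy and $(\gamma^1\odot P)(dx,dy)=\gamma^1(dx)P(x,dy)$. The functional $\mathcal H$ is convex. Upper bounds on $K$ come from the usual change of measure, which we record for completeness.

**Lemma 3.1:** *Suppose that the stationary chain is ergodic and $F$ is bounded. Let both marginals of $\gamma$ equal $\mu\ll\pi$. If $\mu(F)>\pi(F)+\epsilon$, and each $D_j$ is $\mu$-integrable with $\mu(D_j)=0$, then $K(F,\epsilon\mid D)\le\mathcal H(\gamma)$.*

PROOF. Assume that $\mathcal H(\gamma)<\infty$. Mixing $\gamma$ with a small multiple of $\pi\odot P$ preserves the hypotheses and does not increase $\mathcal H$. After this change, $\gamma(A\times A^c)=0$ forces $\pi(A)\in\{0,1\}$. So the stationary Markov law $\mathsf Q$ with two-dimensional marginal $\gamma$ is ergodic.

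Let $L_n$ be the density of $\mathsf Q$ with respect to $\mathsf P_\pi$ on the first $n$ coordinates, and let $\mathcal A_n$ be the event in the definition of $K$. By the ergodic theorem, $\mathsf Q(\mathcal A_n)\to1$ and $n^{-1}\log L_n\to\mathcal H(\gamma)$ $\mathsf Q$-almost surely. Finally, $\mathsf P_\pi(\mathcal A_n)\ge e^{-nt}\mathsf Q(\mathcal A_n\cap\{L_n\le e^{nt}\})$ for every $t>\mathcal H(\gamma)$. $\square$

### A. Two Queues Joined by a Bottleneck

We first show that the slow eigenfunctions alone can miss the exponent (10) by an arbitrarily large factor.

Take the state space $\{\pm1,\pm2,\dots\}$. The chain moves one step away from the origin with probability $1/10$. From $|j|\ge2$ it moves one step towards the origin with probability $4/10$. It switches between $1$ and $-1$ with probability $\eta<1/15$, and otherwise it stays put. The chain is reversible, with $\pi(j)=\frac32\,4^{-|j|}$. Let $F(j)=\operatorname{sign}j$.

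Each half is a simple queue, with the classical spectral gap $(\sqrt{0.4}-\sqrt{0.1})^2=0.1$. Hence $\beta_2\le0.9$. Since $\langle F,(I-P)F\rangle=3\eta/2<0.1$, there is exactly one eigenvalue in $(0.9,1)$. Its normalized eigenfunction $\phi$ is odd. On the positive half, $\phi$ solves a recurrence with characteristic equation $t^2-10(\beta_1-\frac12)t+4=0$. Both roots exceed $1$, so $\phi$ is unbounded above and below.

Let $\gamma_+$ be the stationary pair law of the positive queue with switching replaced by holding. Then

$$\mathcal H(\gamma_+)=\tfrac34\cdot0.9\,\log\frac{0.9}{0.9-\eta}<\eta.$$

A point mass at $(j,j)$ with $|j|\ge2$ has $\mathcal H=\log2$. Mixing it into $\gamma_+$ with an arbitrarily small weight, for a suitable distant $j$, makes the mean of $\phi$ vanish. So Lemma 3.1 and (10) give, for all $0<\epsilon<1$,

$$K(F,\epsilon\mid\phi)\le\eta,\qquad K(F,\epsilon\mid\phi,\phi^2-1)\ge\epsilon^2/38.$$

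Adding one square removes the dependence on the bottleneck.

In this example a better single shadow function exists, namely $F$ itself. Section III-C shows that in general no such choice avoids the quadratic count.

### B. The General Sampling Criterion

Theorem 2.1 leads to the following rule.

**QUADRATIC SHADOW FUNCTION CRITERION**

(I) ASSUMPTIONS. *The chain is reversible and ergodic, (3) holds, and the initial law satisfies $\nu\le C_0\pi$.*

(II) SAMPLING. *Fix $u>0$ and $N\ge1$. Stop at the first time $T\ge N$ at which $\|\Gamma_T(\mathcal D)\|_{\rm op}\le u$.*

The ergodic theorem shows that $T$ is almost surely finite. Apply Theorem 2.1 to $\pm F$ and sum over $n\ge N$. For every bounded nonconstant $F$ and every $\epsilon>0$, with $\rho=\kappa(\beta)\epsilon^2/2$, we get

$$\mathsf P_\nu\big\{|\Gamma_T(F)-\pi(F)|\ge(\epsilon+5u)\|F\|_{\rm sp}\big\}\le\frac{4C_0\,e^{-N\rho}}{1-e^{-\rho}}.$$

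To run the rule one must know $\mathcal V$ and the inner products of its elements under $\pi$. The rule does not accelerate the chain, and $T$ may be large. Its effect is that the $k$ slow modes delay the answer without weakening the guarantee.

### C. Quadratically Many Shadow Functions Can Be Necessary

Let $\pi=N(0,I)$ on $\mathbb R^k$, and let $T_\rho(x,\cdot)=N(\rho x,(1-\rho^2)I)$. Consider the lazy autoregression

$$P=\tfrac12(I+T_r),\qquad r=0.99.\tag{11}$$

Since $T_\rho$ multiplies Hermite polynomials of degree $d$ by $\rho^d$, we have

$$\beta_1=\dots=\beta_k=\frac{1+r}2,\qquad\beta_{k+1}=\frac{1+r^2}2.$$

For a unit vector $\theta$, let $F_\theta(x)=\operatorname{sign}(\theta\cdot x)$. The process $\theta\cdot\Phi_i$ is a copy of the chain with $k=1$.

**Theorem 3.2:** *For the chain (11) and $0<\epsilon<1$, the unscreened exponent*

$$J(\epsilon):=\lim_{n\to\infty}-\frac1n\log\mathsf P_\pi\{\Gamma_n(F_\theta)\ge\epsilon\}$$

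*exists and depends on neither $k$ nor $\theta$. Moreover:*

*(i) For all sufficiently small $\epsilon$, $J(\epsilon)\le0.79\cdot\frac12\kappa(\beta_{k+1})\epsilon^2$.*

*(ii) For every $\epsilon\in(0,1)$ and $\delta>0$ there is $c>0$ with the following property. For every $k$ and every list $D$ of at most $ck^2$ shadow functions, there is a unit vector $\theta$ with*

$$K(F_\theta,\epsilon\mid D)\le J(\epsilon)+\delta.$$

Fixing a small $\epsilon$ and then a small $\delta$, and recalling (10), we obtain the answer to our question.

**Corollary 3.3:** *Let $m(k)$ be the least $m$ such that every reversible chain has a list $D$ of at most $m$ shadow functions with $K(F,\epsilon\mid D)\ge\frac12\kappa(\beta_{k+1})\epsilon^2$ for all $|F|\le1$ and $\epsilon>0$. There is an absolute constant $c>0$ such that*

$$ck^2\le m(k)\le k(k+3)/2,\qquad k\ge1.$$

*The same holds if only $80\%$ of this exponent is required.*

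**Remarks.**

1) The loss exhibited in Theorem 3.2 is a constant factor. We do not know whether $O(k)$ shadow functions always secure some smaller fixed fraction of $\kappa(\beta_{k+1})$.

2) No finite screen improves the constant in Theorem 2.1. To see this, let $P$ be reversible and let $w$ be bounded with $\pi(w)=0$. For small $t$, the law $\gamma_t=(1+tw(x)+tw(y))\,\pi\odot P$ is symmetric. Expanding $\mathcal H(\gamma_t)=H(\gamma_t\|\pi\odot P)-H(\gamma_t^1\|\pi)$ gives

$$\gamma_t^1=(1+t(w+Pw))\pi,\qquad\mathcal H(\gamma_t)=\frac{t^2}2\big(\|w\|^2-\|Pw\|^2\big)+O(t^3).\tag{12}$$

Now take $P=\beta I+(1-\beta)\,1\otimes\pi$ with $\pi$ atomless, so that every $\beta_j$ equals $\beta$. Given $D$, Lyapunov's convexity theorem provides a $\pm1$-valued $F$ with $\pi(F)=\pi(FD_j)=0$ for all $j$. With $w=F$, Lemma 3.1 gives $K(F,\epsilon\mid D)\le(\frac12\kappa(\beta)+o(1))\epsilon^2$ as $\epsilon\to0$.

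The proof of Theorem 3.2 depends on the following moment-matching result. It says that any one-dimensional distortion of the Gaussian can be hidden from a sufficiently small multiple of $k^2$ exact tests.

**Proposition 3.4:** *Let $h$ be a probability density with respect to $N(0,1)$, and let $\delta\in(0,1)$. There is $c>0$ with the following property. For every $k$ and any $m\le ck^2$ shadow functions $D_j$ on $(\mathbb R^k,\pi)$, there are a unit vector $\theta$ and a probability density $f$ with respect to $\pi$ such that*

$$\|f-h(\theta\cdot x)\|_1\le7\delta,\qquad fD_j\in L^1(\pi),\qquad\pi(fD_j)=0\quad\text{for all }j.$$

We use three standard facts about Gaussian space [11].

- For $S\in(\mathbb R^k)^{\otimes d}$, let $\mathrm{He}_d(S)$ be the Hermite polynomial of degree $d$ determined by $\pi(\mathrm{He}_d(S)e^{t\cdot x-|t|^2/2})=\langle S,t^{\otimes d}\rangle$. Then $\|\mathrm{He}_d(S)\|\le\sqrt{d!}\,|S|$, where $|S|$ is the Euclidean norm.
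- For a matrix $S$, $\mathrm{He}_2(S)=x^{\mathsf T}Sx-\operatorname{tr}S$.
- Nelson's inequality holds: $\|T_\rho y\|\le\|y\|_{1+\rho^2}$.

PROOF OF PROPOSITION 3.4. The case $m=0$ is trivial. Otherwise $k\ge c^{-1/2}$, so by taking $c$ small we may assume that $k$ is large. Squares of polynomials are dense among densities. At a cost of $\delta$ in $L^1$, we may therefore assume that $h$ is a polynomial. Write

$$h(\theta\cdot x)=\sum_ih_i\,\mathrm{He}_i(\theta^{\otimes i})/i!,\qquad h_0=1.$$

Below, $C$, $C'$ and $C''$ depend only on $h$ and $\delta$. The vector $\theta$ is uniform on the sphere, and $\mathbb E$ denotes expectation over $\theta$.

*Step 1: Truncation.* Let $Y\subset L^1(\pi)$ be the span of $1,D_1,\dots,D_m$. Its dimension $M$ is at most $2ck^2\le k^2$. Choose an Auerbach basis $y_1,\dots,y_M$, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $\Omega=\{\sum_i|y_i|\le k^3\}$, so that $\pi(\Omega^c)\le1/k$.

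For $y\in Y$, put $\bar y=y\mathbb I_\Omega$. If $\|y\|_1\le1$, then $|\bar y|\le k^3$, and Nelson's inequality gives

$$\|T_{1/7}\bar y\|\le\|\bar y\|_{50/49}\le k^{3/50}\le k^{1/16}.\tag{13}$$

*Step 2: Low-rank maps see little of $\theta^{\otimes d}$.* Let $B$ be a linear map from $(\mathbb R^k)^{\otimes d}$ to a Hilbert space, with norm at most $1$ and rank at most $M$. The second-moment operator $\Sigma_d$ of $\theta^{\otimes d}$ has squared Hilbert–Schmidt norm $\mathbb E\theta_1^{2d}$. By Cauchy–Schwarz,

$$\mathbb E\|B\theta^{\otimes d}\|^2=\operatorname{tr}(B^*B\Sigma_d)\le\sqrt{M\,\mathbb E\theta_1^{2d}}\le\begin{cases}\sqrt{6c},&d=2,\\ 4k^{-1/2},&d\ge3.\end{cases}\tag{14}$$

Here we used $\mathbb E\theta_1^4\le3/k^2$ and $\mathbb E\theta_1^6\le15/k^3$.

*Step 3: Exact cancellation in degrees one and two.* Let $\mathcal S$ be the space of matrices $\pi(\bar y\,(xx^{\mathsf T}-I))$ with $y\in Y$. Let $A=\Pi_{\mathcal S}(\theta\theta^{\mathsf T})$ be the orthogonal projection of $\theta\theta^{\mathsf T}$ on $\mathcal S$. Define real numbers $b$ and $a$ by

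$$(1-\delta)h_1+\delta b=0,\qquad\delta a=(1-\delta)h_2+\delta b^2.$$

When $|a||A|<1$, let $\psi$ be the density of $N(b\theta,I-aA)$ with respect to $\pi$, and set

$$f_0=(1-\delta)h(\theta\cdot x)+\delta\psi.$$

We have $\pi(\psi e^{t\cdot x-|t|^2/2})=\exp(b\,t\cdot\theta-\frac a2t^{\mathsf T}At)$. By uniqueness of Laplace transforms,

$$\psi=\sum_{i,j\ge0}\frac{b^i(-a/2)^j}{i!\,j!}\,\mathrm{He}_{i+2j}(\theta^{\otimes i}\otimes A^{\otimes j})$$

whenever this series converges absolutely in $L^2(\pi)$. Put

$$U_{ij}=\frac{\mathrm{He}_{i+2j}(\theta^{\otimes i}\otimes A^{\otimes j})}{\sqrt{(i+2j)!}},\qquad\text{so that }\ \|U_{ij}\|\le|A|^j.$$

Using $(i+2j)!\le3^{i+2j}\,i!\,(j!)^2$, we obtain

$$f_0=1+\frac{\delta a}2\mathrm{He}_2(\theta\theta^{\mathsf T}-A)+\sum_{i+2j\ge3}c_{ij}U_{ij},\qquad|c_{ij}|\le\frac{C^{1+i+j}}{\sqrt{i!}},\tag{15}$$

where we take $C\ge1+|a|$.

Let $\alpha=(98C)^{-2}$ and $\mathcal G=\{\theta:|A|\le\alpha\}$. On $\mathcal G$, the density $\psi$ is well defined, the series converge absolutely, and $\|f_0-1\|\le C'$. By (14), $\mathcal G$ has probability at least $1/2$ once $\sqrt{6c}\le\alpha^2/2$. By the choice of $A$, the quadratic term in (15) is orthogonal to every $\bar y$.

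*Step 4: Higher degrees.* Let $\Pi'$ be the orthogonal projection on $\{T_{1/7}\bar y:y\in Y\}$. For $\theta\in\mathcal G$, let $N_\theta$ be the norm of the functional $y\mapsto\pi(\bar y(f_0-1))$ on $(Y,\|\cdot\|_1)$. Since $\langle\bar y,U_{ij}\rangle=7^{i+2j}\langle T_{1/7}\bar y,U_{ij}\rangle$, (13) and (15) give

$$N_\theta\le k^{1/16}\sum_{i+2j\ge3}|c_{ij}|\,7^{i+2j}\,\|\Pi'U_{ij}\|.$$

With $d=i+2j$, the vector $\Pi'U_{ij}$ is the image of $\theta^{\otimes d}$ under

$$(d!)^{-1/2}\,\Pi'\circ\mathrm{He}_d\circ\big(I^{\otimes i}\otimes\Pi_{\mathcal S}^{\otimes j}\big).$$

This map does not depend on $\theta$, has norm at most $1$, and has rank at most $M$. Hence (14) gives

$$\mathbb E\big[\mathbb I_{\mathcal G}\|\Pi'U_{ij}\|\big]\le\min\{\alpha^j,2k^{-1/4}\}\le2\alpha^{j/2}k^{-1/8}.$$

As $49C\sqrt\alpha=1/2$, summation yields $\mathbb E[\mathbb I_{\mathcal G}N_\theta]\le C''k^{-1/16}$. For large $k$ we can therefore fix $\theta\in\mathcal G$ with $N_\theta\le\delta$.

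*Step 5: Removing the residual.* By the Hahn–Banach theorem there is a function $\zeta$ with $|\zeta|\le\delta$ and $\pi(y\zeta)=\pi(\bar y(f_0-1))$ for all $y\in Y$. Define

$$f=1+(1-\delta)\big[\mathbb I_\Omega(f_0-1)-\zeta\big].$$

Then $f\ge1-(1-\delta)(1+\delta)>0$. Each $y\in Y$ is bounded on $\Omega$, so $fy$ is integrable, and $\pi(fy)=\pi(y)$. Finally, $\|f_0-h(\theta\cdot x)\|_1\le2\delta$, and for large $k$,

$$\|f-f_0\|_1\le2\delta+C'k^{-1/2}+\delta\le4\delta.$$

Together with the initial approximation of $h$, this gives the bound $7\delta$. $\square$

PROOF OF THEOREM 3.2. We first identify $J$. Work with $k=1$ and $F=\operatorname{sign}$, and define

$$J_0(\epsilon)=\inf\{\mathcal H(\gamma):\gamma\text{ symmetric},\ \gamma^1\ll\pi,\ \gamma^1(F)>\epsilon\}.$$

A law carried by the diagonal has $\mathcal H=\log2$. So $J_0$ is finite and convex on $(0,1)$, and hence continuous. Lemma 3.1, with no shadow functions, bounds the upper limit in the definition of $J$ by $J_0(\epsilon)$.

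For the reverse bound, condition on $\{\Gamma_n(F)\ge\epsilon\}$, an event of probability $p$. Let $\gamma$ be the average of the $n-1$ conditional laws of consecutive pairs. The relative entropy of the conditioned path law is $-\log p$. The chain rule and convexity then give $-\log p\ge(n-1)\mathcal H(\gamma)$, as in the proof of [14, Theorem 2.2]. Both the event and the chain are invariant under time reversal, so $\gamma$ is symmetric. Also $\gamma^1\ll\pi$ and $\gamma^1(F)>\epsilon-1/(n-1)$. By continuity, $J$ exists and equals $J_0$.

*Part (i).* Use (12), with $w$ tending to the function $x$ through symmetric truncations. Since $\langle F,x\rangle^2>0.636$,

$$\limsup_{\epsilon\to0}\frac{J(\epsilon)}{\epsilon^2}\le\frac{1-\beta_1^2}{2(1+\beta_1)^2\langle F,x\rangle^2}<\frac{\kappa(\beta_1)}{2\cdot0.636}.$$

Moreover,

$$\frac{\kappa(\beta_1)}{\kappa(\beta_{k+1})}=\frac{3+r^2}{(1+r)(3+r)}<0.502,$$

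and $0.502/0.636<0.79$.

*Part (ii).* Choose $\gamma$ admissible for $J_0(\epsilon)$ with $\mathcal H(\gamma)<J(\epsilon)+\delta/2$. Let $h$ be the density of $\gamma^1$, and let $G$ be the density of $\gamma$ with respect to $\pi\odot P$, both in dimension one. Fix a small $\eta>0$. Proposition 3.4 provides $c$, and then $\theta$ and $f$, with $\pi(fD_j)=0$ and $\|f-h_\theta\|_1\le\eta$, where $h_\theta(x)=h(\theta\cdot x)$.

In dimension $k$, the law $\gamma_\theta=G(\theta\cdot x,\theta\cdot y)\,\pi\odot P$ is symmetric and has marginal density $h_\theta$. With $\Lambda=\log(G(\theta\cdot x,\theta\cdot y)/h_\theta(x))$, we have $\int\Lambda\,d\gamma_\theta=\mathcal H(\gamma)$. We now modify $\gamma_\theta$ so that its marginal density is exactly $f$.

Let $\omega=\min\{1,f/h_\theta\}$ and $\gamma'=\omega(x)\omega(y)\gamma_\theta$. The marginal density $f'$ of $\gamma'$ satisfies $f'\le\omega h_\theta\le f$. The missing mass is

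$$1-\pi(f')\le2\pi((1-\omega)h_\theta)\le\eta.$$

Let $\gamma''$ be the sum of $\gamma'$ and the measure on the diagonal with marginal $(f-f')\pi$. It is a symmetric probability measure with marginal $f\pi$. By the log-sum inequality,

$$\mathcal H(\gamma'')\le\int\Lambda\,d\gamma'+\pi\Big(f'\log\frac{\omega h_\theta}{f'}\Big)+\eta\log2\le\int\Lambda\,d\gamma'+2\eta.$$

The negative part of $\Lambda$ satisfies $\int\Lambda_-^2\,d\gamma_\theta\le\sup_{0<t\le1}t\log^2t<1$. So Cauchy–Schwarz gives

$$\int\Lambda\,d\gamma'\le\mathcal H(\gamma)+\int\Lambda_-\,d(\gamma_\theta-\gamma')\le\mathcal H(\gamma)+\sqrt\eta.$$

Take $\eta$ so small that $\sqrt\eta+2\eta\le\delta/2$ and $\gamma^1(F)-\eta>\epsilon$. This choice does not depend on $k$ or $D$. Then $\pi(fF_\theta)>\epsilon$, and Lemma 3.1 applied to $\gamma''$ completes the proof. $\square$
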